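# BFGS IS THE ONLY MEMBER OF THE RESTRICTED BROYDEN CLASS WITH POLYNOMIAL COMPLEXITY UNDER WOLFE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of iterations that a Broyden method with fixed parameter $\phi$ and a Wolfe line search needs to reduce the error in a uniformly convex function by a factor $\epsilon$. For BFGS ($\phi=0$) this number is known to be polynomial in the dimension $n$, the condition number $\kappa$ and $\log(1/\epsilon)$, when the initial matrix is reasonably scaled. We show that for every $\phi>0$, and all line search constants, the worst case in exact arithmetic is at least $\exp(c\min\{n,\sqrt\kappa\log(1/\epsilon)\})$. Here $c>0$ depends on $\phi$ and the line search constants, $\kappa$ must exceed a constant multiple of $1+1/\phi$, and the minimum must be sufficiently large. The examples are infinitely differentiable, the initial matrix is the identity, and the steplengths are those of the usual doubling search. We also prove upper bounds. They show that, for $\phi\in(0,1]$, the change of behavior occurs when $\phi\kappa$ is of order one, and that for $\phi<1$ the dependence on the accuracy is never worse than a power of $1/\epsilon$.

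**Key words.** quasi-Newton methods, Broyden class, worst-case complexity, convex minimization

**AMS subject classifications.** 90C53, 65K05, 90C60

## 1. Introduction

The BFGS formula is preferred in practice to the other updates in Broyden's family. Convergence theory has not singled it out, however, since the same theorems cover every member of the restricted class except DFP. In this paper we show that worst-case complexity does single it out.

We consider the minimization of a function $f$ on $\mathbf R^n$ by the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=-\lambda_kB_k^{-1}g_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and $B_1$ is positive definite. With $y_k=g_{k+1}-g_k$, the update of Broyden (1967) is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi\,(s_k^TB_ks_k)\,v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.2}$$

The restricted class is given by $\phi\in[0,1]$, and its endpoints are BFGS ($\phi=0$) and DFP ($\phi=1$). The steplength $\lambda_k$ must satisfy the Wolfe conditions

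$$f(x_k+s_k)\le f(x_k)+\alpha g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Ts_k\ge\beta g_k^Ts_k, \tag{1.4}$$

where $0<\alpha<\frac12$ and $\alpha<\beta<1$. The *doubling search* tries $\lambda=1,2,4,\dots$, continues as long as the trial satisfies (1.3) but not (1.4), and accepts a trial that satisfies both. What it does when (1.3) fails will not matter.

We assume that $f$ is twice continuously differentiable and that

$$mI\preceq\nabla^2f(x)\preceq MI\quad\text{for all }x,\qquad m>0,\qquad \kappa=M/m. \tag{1.5}$$

We write $f_k=f(x_k)$ and $f_*=\min f$. For $0<\epsilon<1$, let $N(\epsilon)$ be the number of steps taken before $f_k-f_*\le\epsilon(f_1-f_*)$ first holds.

Powell (1976) proved that BFGS converges on convex functions under (1.3)–(1.4). Byrd, Nocedal and Yuan (1987) extended global and superlinear convergence to all $\phi\in[0,1)$. They attributed the convergence to a term in the trace of $B_{k+1}$ that corrects large eigenvalues and has the weight $1-\phi$. The term is absent for DFP, and Liu, Wang, Wen, Yuan and Zhang (2026) have shown that DFP can fail to converge on uniformly convex functions. These results suggest that efficiency declines gradually with $\phi$ and is lost only near $\phi=1$.

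The quantitative results are consistent with that view. Powell (1986) showed that DFP with unit steps can be much slower than BFGS on a quadratic. Rodomanov and Nesterov (2022) gave explicit local rates for the whole restricted class. With exact line searches all members generate the same iterates (Dixon (1972)), so they share the polynomial bound of Jin, Jiang and Mokhtari (2024b). For inexact searches, global bounds for BFGS were obtained by Rodomanov (2024) and by Jin, Jiang and Mokhtari (2024a). The latter bound is $O(\kappa\log(1/\epsilon))$ plus a term depending on $B_1$. Ding, Jin, Yang and Zhou (2026) treated BFGS on functions that are merely convex. We know of no published counterpart of these bounds for $0<\phi<1$ under (1.3)–(1.4).

We prove that no polynomial counterpart exists. Fix any $\phi>0$ and any $\alpha,\beta$. If $\kappa\ge c_1(1+1/\phi)$, with $c_1$ depending only on $\beta$, then there is a $C^\infty$ function satisfying (1.5) for which the method with $B_1=I$ and the doubling search has

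$$N(\epsilon)\ \ge\ \exp\Big(c\,\min\{\,n,\ \sqrt\kappa\,\log(1/\epsilon)\}\Big), \tag{1.6}$$

provided that the minimum exceeds a constant. That constant and $c>0$ depend only on $\alpha,\beta,\phi$. In particular, for large $n$ there are problems with $\kappa=n^2$ on which BFGS halves the error in $O(n^2)$ iterations, while the method with parameter $\phi$ needs exponentially many. The reason is that an update with $\phi>0$ can move a large eigenvalue to another direction instead of removing it. We use this to build a recursion whose length doubles with each pair of variables, in the spirit of the example of Klee and Minty (1972) for the simplex method.

The paper is arranged as follows. In §2 we rewrite the update and give an interpolation lemma. The upper bounds are proved in §3. In §4 we show how a large eigenvalue is moved, and in §5 we build the recursion. The objective function is constructed, and (1.6) is proved, in §6.

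## 2. Preliminaries

We use the Euclidean norm and abbreviate $uu^T$ by $[u]$. When discussing one step we drop the index $k$ and write $+$ for $k+1$. Define

$$h=g^TB^{-1}g,\qquad \rho=y^Ts,\qquad \nu=\frac{\rho}{\lambda h},\qquad z=g+\frac y\nu .$$

Then $-g^Ts=\lambda h$, $z^Ts=0$ and $g_+^Ts=(1-\nu)g^Ts$, so (1.4) says that $\nu\ge1-\beta$. Since $Bs=-\lambda g$, the vector $v$ in (1.2) equals $z/(\lambda h)$. Therefore

$$B_+=B-\frac{[g]}h+\phi\frac{[z]}h+\frac{[y]}\rho,\qquad g_+=z+\Big(1-\frac1\nu\Big)y. \tag{2.1}$$

If $\phi\ge0$ and $\rho>0$, then $B_+$ is positive definite and $B_+s=y$. We will often use two identities, which hold for all vectors $u,v$ and positive numbers $a,b$:

$$\frac{[u]}a+\frac{[v]}b-\frac{[u+v]}{a+b}=\frac b{a(a+b)}\Big[u-\frac abv\Big], \tag{2.2}$$

$$a[u]+b[u+v]=(a+b)\Big[u+\frac b{a+b}v\Big]+\frac{ab}{a+b}[v]. \tag{2.3}$$

As in the counterexamples of Dai (2002), Mascarenhas (2004) and Liu et al. (2026), we prescribe the iterates first and fit a function to them afterwards. In a *formal run* we start from $x_1,g_1,f_1,B_1$ and choose at each step a number $\lambda>0$ and a vector $y$ with $\rho>0$. We then apply (1.1)–(1.2) and set $g_+=g+y$ and

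$$f_+=f+\tfrac12(g+g_+)^Ts=f+(1-\nu/2)\,g^Ts. \tag{2.4}$$

A step is *admissible* if it is of one of two kinds:

- a *long step*, in which $\lambda\in\{1,2,4,\dots\}$ and $\nu=1-\beta$;
- a *unit step*, in which $\lambda=1$, $|1-\nu|<\beta$ and $\nu<2-2\alpha$.

Admissible steps satisfy (1.3) and the strong form $|g_+^Ts|\le\beta|g^Ts|$ of (1.4).

Suppose that a strictly convex differentiable function has the values and gradients of a formal run with admissible steps. Every trial shorter than a long step then satisfies (1.3) and violates (1.4). Hence the doubling search reproduces the run.

The existence of such a function depends on the numbers

$$D_{kl}=f_l-f_k-g_k^T(x_l-x_k).$$

For $k<l$, (2.4) gives

$$D_{kl}=\sum_{i=k}^{l-1}\Big(\frac{\rho_i}2+(g_i-g_k)^Ts_i\Big),\qquad D_{lk}=\sum_{i=k}^{l-1}\Big(\frac{\rho_i}2+(g_l-g_{i+1})^Ts_i\Big). \tag{2.5}$$

The following lemma is a smoothed form of the interpolation by conjugation of Taylor, Hendrickx and Glineur (2017).

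**LEMMA 2.1.** *Let $m,\Lambda>0$. Suppose that finitely many triples $(x_k,g_k,f_k)$ satisfy, for all $k\ne l$,*

$$D_{kl}>0,\qquad D_{kl}\ge m\|x_l-x_k\|^2,\qquad D_{kl}\ge\|g_l-g_k\|^2/\Lambda .$$

*Then there is an $f\in C^\infty(\mathbf R^n)$ with $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and $mI\preceq\nabla^2f\preceq(m+\Lambda)I$.*

*Proof.* Subtract the values and gradients of $\frac m2\|x\|^2$ from the data, and mark the results by a tilde. Then $\tilde D_{kl}\ge D_{kl}/2$. The number $(g_l-g_k)^T(x_l-x_k)=D_{kl}+D_{lk}$ is positive and at least $2m\|x_l-x_k\|^2$. Therefore

$$\|\tilde g_l-\tilde g_k\|^2<\|g_l-g_k\|^2\le2\Lambda\tilde D_{kl}. \tag{2.6}$$

The function

$$\Phi(p)=\max_k\Big\{p^Tx_k-\tilde f_k+\frac1{2\Lambda}\|p-\tilde g_k\|^2\Big\}$$

is strongly convex with modulus $1/\Lambda$. Its conjugate $\Phi^*$ is thus convex with a $\Lambda$-Lipschitz gradient. By (2.6), only the index $k$ attains the maximum when $p$ is near $\tilde g_k$. So, near $x_k$,

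$$\Phi^*(x)=\tilde f_k+\tilde g_k^T(x-x_k)+\tfrac\Lambda2\|x-x_k\|^2 .$$

Convolve $\Phi^*$ with a smooth radial probability density of small support. This preserves convexity and the Lipschitz constant, and near every $x_k$ it adds the same constant. Subtract that constant and add $\frac m2\|x\|^2$. □

## 3. Upper bounds

We first determine how slow the methods can be. We use the function of Byrd and Nocedal (1989),

$$\psi_k=\operatorname{Tr}(B_k/M)-\log\det(B_k/M),$$

which satisfies $\psi_k\ge1$ and $\psi_k\ge\operatorname{Tr}(B_k)/(2M)$. For $\phi=0$, part (a) below is essentially the bound of Jin, Jiang and Mokhtari (2024a). Part (b) makes quantitative the comparison of terms in §5 of Byrd, Nocedal and Yuan (1987).

**THEOREM 3.1.** *Let $f$ satisfy (1.5), and let the steplengths satisfy (1.3)–(1.4).*

(a) *If $0\le\phi\le1/(2\kappa)$, then*

$$N(\epsilon)\le1+\max\Big\{\psi_1,\ \frac{3\kappa}{\alpha(1-\beta)}\log\frac1\epsilon\Big\}.$$

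(b) *If $0\le\phi<1$, then*

$$N(\epsilon)\le\psi_1\,\epsilon^{-\theta},\qquad\theta=\frac{18\,\kappa\log(6\kappa)}{\alpha(1-\beta)(1-\phi)^2}.$$

*Proof.* From (1.5) we have $\|y\|^2\le M\rho$, $m\|s\|^2\le\rho$ and $\|g\|^2\ge2m(f-f_*)$. The vector $z$ is the image of $g$ under the projector $I-ys^T/\rho$, whose norm is at most $\|y\|\|s\|/\rho$. Hence $\|z\|^2\le\kappa\|g\|^2$.

Let $\sigma=M\lambda h/\|g\|^2$. By (1.3),

$$f_+-f_*\le e^{-2\alpha\sigma/\kappa}(f-f_*). \tag{3.1}$$

Inequality (3.9) of Byrd, Nocedal and Yuan (1987) states that $\det B_+\ge(\rho/s^TBs)\det B$, and here $\rho/s^TBs=\nu/\lambda$. Taking traces in (2.1), we obtain

$$\psi_+\le\psi+1-\Big(1-\phi\frac{\|z\|^2}{\|g\|^2}\Big)\frac\lambda\sigma+\log\frac\lambda\nu. \tag{3.2}$$

If the factor in parentheses is at least $\delta>0$, maximizing over $\lambda$ gives

$$\psi_+\le\psi+\log\frac{\sigma}{\delta(1-\beta)}. \tag{3.3}$$

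(a) We may take $\delta=\frac12$ at every step. Summing (3.3) shows that, for $k\ge\psi_1$, the geometric mean of $\sigma_1,\dots,\sigma_k$ is at least $(1-\beta)/6$. The same is then true of the arithmetic mean, and (3.1) gives the result.

(b) Let $\sigma_0=(1-\beta)(1-\phi)^2/36$, and note that $\|y/\nu\|^2\le\sigma\|g\|^2/(1-\beta)$. If $\sigma\le\sigma_0$, then $\|z\|\le(1+(1-\phi)/6)\|g\|$. So (3.3) holds with $\delta=(1-\phi)/2$, and $\psi_+\le\psi-1$.

At any step, $\lambda/\sigma\le\operatorname{Tr}(B)/M\le2\psi$ and $\lambda/\nu\le\operatorname{Tr}(B)/m\le2\kappa\psi$. Hence (3.2) gives $\psi_+\le5\kappa\psi$.

The quantity $\psi_k+k-1$ therefore does not increase when $\sigma_k\le\sigma_0$, and otherwise grows by a factor of at most $6\kappa$. Thus $k\le(6\kappa)^j\psi_1$, where $j$ is the number of indices $i<k$ with $\sigma_i>\sigma_0$. If $f_k-f_*>\epsilon(f_1-f_*)$, then (3.1) gives $j<\kappa\log(1/\epsilon)/(2\alpha\sigma_0)$. □

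The bound in (b) allows the steps that make progress to enlarge $B_k$ geometrically, and it allows the excess to be worked off very slowly. The rest of the paper shows that both things can happen.

## 4. Moving a large eigenvalue

The mechanism can be seen in two variables. Let $B=\operatorname{diag}(b,1)$ with $b$ large, and let $g=(1,0)^T$. Take $\lambda=b$, and suppose that the new gradient is $(\beta,(1-\beta)t)^T$. Then $z=(0,t)^T$, and (2.1) gives

$$B_+=\operatorname{diag}(0,\phi t^2b)+\text{terms independent of }b.$$

BFGS removes the large eigenvalue. For $\phi>0$ it reappears on the second axis, multiplied by $\phi t^2$, and the price is a condition number of order $t^2$. Because the search was inexact, the next step again follows the first axis and has comparable length. During that step we may change the gradient almost at will. In particular, we may create a small gradient in other variables, which the method must remove before it can return to the first two.

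From now on $\phi>0$, $\alpha$ and $\beta$ are fixed, and the constants in $O(\cdot)$ depend only on these three numbers. We let $\tau>0$ be sufficiently small in terms of the same numbers. The hypotheses of our inductions contain no unspecified constants, so only finitely many conditions are imposed on $\tau$.

We begin by describing the iteration as seen from a coordinate subspace $W$. There is exactly one way to write $B=S+T$ with $S,T\succeq0$, range $S=W$, and range $T$ complementary to $W$. The matrix $S$ is a Schur complement, and $S^{-1}$ will denote its inverse on $W$. Split $g=p+U$ with $p\in W$ and $U\in\operatorname{range}T$. We call $(S,p)$ the *reduced pair*, and put $\bar h=p^TS^{-1}p$. From $Bs=-\lambda g$ we get

$$Ss=-\lambda p,\qquad Ts=-\lambda U,\qquad U^Ts=-\lambda(h-\bar h). \tag{4.1}$$

In particular, the $W$-component of $s$ is $-\lambda S^{-1}p$, and $\bar h\le h$. If $U\ne0$, then

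$$T=[U]/(h-\bar h)+T',\qquad T'\succeq0,\qquad T's=0,$$

and the rank of $T'$ is one less than that of $T$.

**LEMMA 4.1.** *Let $p\neq0$, $\omega=h/\bar h-1$ and $\mu=(1+\omega)/(1+\phi\omega)$. The steps with $y\in W$ are obtained by choosing $\lambda,\nu>0$ and $\bar z\in W$ with $\bar z^TS^{-1}p=0$, and setting*

$$y=\nu(1+\omega)(\bar z-p).$$

*For such a step,*

$$S_+=S-\frac{[p]}{\bar h}+\phi\mu\frac{[\bar z]}{\bar h}+\frac{[y]}\rho,\qquad p_+=\mu\bar z+\Big(1-\frac1\nu\Big)y,\qquad h_+-\bar h_+=\mu(h-\bar h). \tag{4.2}$$

*If $U\ne0$, then $T'$ is unchanged and $U_+=U-\omega p+\phi\mu\omega\bar z$.*

*Proof.* For $y$ of the stated form, $y^Ts=\lambda\nu(1+\omega)(\bar h-\bar z^TS^{-1}p)$. This equals $\nu\lambda h$ exactly when $\bar z^TS^{-1}p=0$.

If $U=0$, then (4.2) follows from (2.1). Otherwise put $V=U-\omega p$. By (2.2),

$$B-\frac{[g]}h=T'+S-\frac{[p]}{\bar h}+\frac{[V]}{\omega h}.$$

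Also $z=V+(1+\omega)\bar z$, so (2.3) gives

$$\frac{[V]}{\omega h}+\phi\frac{[z]}h=\frac{[V+\phi\mu\omega\bar z]}{\mu\omega\bar h}+\phi\mu\frac{[\bar z]}{\bar h}.$$

With the quantities in the statement, (2.1) now reads $B_+=S_++[U_+]/(\mu\omega\bar h)+T'$ and $g_+=p_++U_+$. Since $U_+-U\in W$, this is the decomposition that defines the new reduced pair. □

Let $E_1,\dots,E_J$ be mutually orthogonal coordinate planes, which we call *levels*. Put $W_j=E_1\oplus\dots\oplus E_j$ and $W_0=\{0\}$. We write $S_j,p_j,h_j,\omega_j,\mu_j$ for $S,p,\bar h,\omega,\mu$ when $W=W_j$. By uniqueness, $(S_{j-1},p_{j-1})$ is also the reduced pair of $(S_j,p_j)$.

To control the coupling between levels we use the weighted norm

$$|v|_j^2=\sum_{i\le j}4^{j-i}\|v^{(i)}\|^2,\qquad v\in W_j,$$

where $v^{(i)}$ is the component of $v$ in $E_i$. For a semidefinite matrix $Q=\sum[v]$ on $W_j$, we let $|Q|_j=\sum|v|_j^2$ be the corresponding trace. For a linear map $L:E_j\to W_{j-1}$, we let $|L|_j$ be the operator norm.

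Let $e,e'$ be the two coordinate vectors of $E_j$, in either order. A *block* of level $j$ with *axis* $e$ is a matrix

$$P=b[a]+b'[a'],\qquad a=(I+L)(e+\vartheta e'),\qquad a'=(I+L)e', \tag{4.3}$$

where $b,b'>0$ and $L:E_j\to W_{j-1}$. For either choice of axis, $S_j-S_{j-1}$ has a unique representation of this form, and $S_je=ba$. The map $L$ does not depend on the axis, since its graph is the range of $P$. For $\zeta\ge\tau^{-2}$, we call the block *regular for $\zeta$* if

$$\tfrac14\zeta\le b\le3\zeta,\qquad\tfrac12(1-\beta)\le b'\le\zeta+1,\qquad|\vartheta|\le\tau,\qquad|L|_j\le\tau^{1/2}. \tag{4.4}$$

Level $j$ is *waiting* with *amplitude* $\gamma>0$ if $p_j=p_{j-1}+\gamma a$, where $a$ belongs to the block $S_j-S_{j-1}$. In that case

$$h_j=h_{j-1}+\gamma^2/b. \tag{4.5}$$

The level is *ready* if, in addition, $p_{j-1}=0$.

The next lemma provides two kinds of *move*, each consisting of two steps. We call $r$ the *size* of the move, and we put $\xi=\beta/(1-\beta)$.

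**LEMMA 4.2.** *Let level $j$ be ready, with axis $e$, amplitude $\gamma\in[r/2,2r]$ and a block $P$ that is regular for $\zeta$. Suppose that $\omega_j\le\tau$ and that $S_{j-1}\succeq\frac14(1-\beta)I$ on $W_{j-1}$. Then either of the following can be achieved by two admissible steps with $y\in W_j$.*

(a) *Exchange. Let $F\in W_{j-1}$ with $|F|_j\le4\tau^2r$. Afterwards*

$$S_{j-1}^{\rm new}=S_{j-1}+c[F],\quad 0\le c=O(r^{-2}),\qquad p_{j-1}^{\rm new}=(1+O(\tau))F.$$

*Level $j$ is waiting with axis $e'$, amplitude $(1+O(\tau))\tau r$, and a block $P^{\rm new}$ for which $|L^{\rm new}-L|_j=O(|F|_j/r)$.*

(b) *Closing, if $b'\le3$. Afterwards $p_j^{\rm new}=0$ and $S_j^{\rm new}=S_{j-1}+P^{\rm new}+Q$. Here $Q\succeq0$, $P^{\rm new}$ is a block with axis $e'$, and*

$$|Q|_j\le3|Le'|_j^2+\tau^2,\qquad|L^{\rm new}e'|_j\le\tau,\qquad|L^{\rm new}e|_j\le|Le|_j+\tau .$$

*In both cases*

$$b^{\rm new}=\zeta+b'+O(1),\qquad\tfrac12(1-\beta)\le b'^{\,\rm new}\le3,\qquad|\vartheta^{\rm new}|\le\tau/2. \tag{4.6}$$

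*There are $\ell\in(\frac12,1]$ and $0<t\le\sqrt{5/\phi}$ such that, up to errors $O(\tau^{1/2}r)$, the $W_j$-component of $s$ and the vector $y$ are*

$$\begin{aligned}&-\ell\gamma e&&\text{and}\quad(1-\beta)\gamma(te'-e)&&\text{in the first step},\\&-\xi\ell\gamma e&&\text{and}\quad-\gamma(\beta e+(1-\beta)te')&&\text{in the second step}.\end{aligned} \tag{4.7}$$

*At both steps,*

$$|p_j|_j+|y|_j=O(r),\qquad\lambda h_j=O(r^2),\qquad1/h_j=O(\zeta/r^2),\qquad\omega_j\le\tau. \tag{4.8}$$

*Proof.* We have $S_j^{-1}p_j=\gamma e/b$ and $h_j=\gamma^2/b$. Let $\hat a=a'$ in case (a) and $\hat a=e'$ in case (b). The first step is long. In Lemma 4.1, take $\lambda=\ell b$ to be a power of two, $\nu=1-\beta$, and $\bar z=t\gamma\hat a$ with $t^2=\zeta/(\phi\mu_jb)$. The $W_j$-component of the step is $\bar s=-\ell\gamma e$, and

$$y=(1-\beta)(1+\omega_j)\gamma(t\hat a-a),\qquad\rho=(1-\beta)(1+\omega_j)\ell\gamma^2 .$$

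We mark by a dot the quantities of Lemma 4.1 for the second step, writing $\dot h$ and $\dot z$ for its $\bar h$ and $\bar z$. By (4.2),

$$\dot S=S_{j-1}+b'[a']+\zeta[\hat a]+[y]/\rho,\qquad\dot p=\mu_jt\gamma\hat a-\xi y .$$

The vector $a$ is a combination of $\hat a$ and $y/\sqrt\rho$ with bounded coefficients. So $\dot S$ dominates a fixed multiple of $S_{j-1}+[a]+[a']$, and $\|\dot S^{-1}\|=O(1)$. Moreover $\dot S\bar s=y$, $\hat a^T\bar s=0$ and $\hat a^T\dot S^{-1}\hat a\le1/\zeta\le\tau^2$. Hence

$$-\dot S^{-1}\dot p=\xi\bar s+O(\tau r),\qquad\dot h=\xi^2\rho+O(r^2/\zeta),\qquad\dot\omega=O(\tau/\zeta).$$

The second step has steplength one. We will choose $\dot\nu=1+O(\tau)$ and $|\dot z|_j=O(\tau r)$. The step is then admissible, $\dot y=-\dot p+O(\tau r)$, and (4.7) and (4.8) follow.

*Case* (a). Applying (2.2) to the two terms of $\dot p$ gives

$$\dot S-[\dot p]/\dot h=S_{j-1}+\zeta''[a''],\qquad\zeta''=\zeta+b'-\frac{(\mu_jt\gamma)^2}{\dot h},\qquad a''=a'+\frac{\mu_jt\gamma}{(\zeta+b')\xi\rho}\,y .$$

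Choose $\dot z=\tau ra''+F$. It lies in the range of this matrix and so is orthogonal to $\dot S^{-1}\dot p$, as required. Put

$$\chi=\phi\dot\mu/\dot h,\qquad\tilde\zeta=\zeta''+\chi\tau^2r^2,\qquad\pi=\chi\tau^2r^2/\tilde\zeta=O(\tau^2/\zeta),\qquad\tilde a=a''+\pi F/(\tau r).$$

By (4.2) and (2.3),

$$S_j^{\rm new}=S_{j-1}+(1-\pi)\chi[F]+P^{\rm new},\qquad P^{\rm new}=\tilde\zeta[\tilde a]+[\dot y]/\dot\rho,$$

$$p_j^{\rm new}=\dot\mu(1-\pi)F+\big\{\dot\mu\tau r\,\tilde a+(1-1/\dot\nu)\dot y\big\}.$$

The vector $w=\dot y/\dot\rho=(\dot z-\dot p)/\dot h$ does not depend on $\dot\nu$. We may therefore define $\dot\nu$ by

$$1-\frac1{\dot\nu}=\frac{\dot\mu\tau r\,w^Te'}{\tilde\zeta\,\tilde a^Te'}=O(\tau/\zeta).$$

This choice makes the vector in braces a multiple of $P^{\rm new}e'$, with $e'$-component $(1+O(\tau))\tau r$.

The range of $P^{\rm new}$ is spanned by $\tilde a$ and $\dot y/r$. Their $E_j$-components form a matrix with bounded inverse, and each of the two vectors differs from a vector in the range of $P$ by $O(1/r)F$. This identifies the new reduced pair on $W_{j-1}$, shows that level $j$ is waiting, and gives the bound on $L^{\rm new}-L$.

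*Case* (b). Choose $\dot z=0$ and $\dot\nu=1$. Then $p_j^{\rm new}=0$ and $S_j^{\rm new}=\dot S+\dot\omega[\dot p]/\dot h$. Apply (2.3) to $\zeta[e']+b'[e'+Le']$, and put $\tilde\zeta=\zeta+b'$ and $\tilde a=e'+(b'/\tilde\zeta)Le'$. We obtain the stated form, with

$$P^{\rm new}=\tilde\zeta[\tilde a]+[y]/\rho,\qquad Q=(\zeta b'/\tilde\zeta)[Le']+\dot\omega[\dot p]/\dot h .$$

The bound on $Q$ follows. The range of $P^{\rm new}$ contains $\tilde a$ and $te'-a$, so

$$L^{\rm new}e'=(b'/\tilde\zeta)Le',\qquad L^{\rm new}e=Le+\vartheta Le'+(t-\vartheta)L^{\rm new}e'.$$

This gives the bounds on $L^{\rm new}$.

In both cases $P^{\rm new}=\tilde\zeta[\tilde a]+[v]$, where $\tilde\zeta=\zeta+b'+O(1)$ and $\tilde a^{(j)}=e'+O(1/\zeta)$. The vector $v$ is bounded and satisfies $(e^Tv)^2=(1-\beta)/\ell+O(\tau)$. Thus

$$e'^TP^{\rm new}e'=\zeta+b'+O(1),\qquad e^TP^{\rm new}e'=O(1),\qquad e^TP^{\rm new}e=(1-\beta)/\ell+O(\tau),$$

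which implies (4.6). □

A waiting level is hardly disturbed while the method works on the levels below it.

**LEMMA 4.3.** *Let level $j$ be waiting, and consider an admissible step with $y\in W_{j-1}$ and $\omega=\omega_{j-1}\le\tau$. After the step the level is still waiting, with the same axis and the same $\vartheta$, $b'$ and $a'$. The numbers $\gamma$ and $b$ change by factors $1+O(\omega)$, and*

$$|L_+-L|_j=O(\omega)\,(|p_{j-1}|_j+|y|_j)/\gamma .$$

*Proof.* Apply Lemma 4.1 with $W=W_j$. For $u\in E_j$ we have $u^Ty=0$ and $u^T\bar z=u^Tp_j=\gamma u^Ta$. Hence

$$S_j^+u=S_ju-\frac{\gamma u^Ta}{h_j}(p_j-\phi\mu_j\bar z),\qquad u^Tp_j^+=\mu_j\gamma\,u^Ta .$$

Taking $u=e$ gives $b_+=b-(1-\phi\mu_j)\gamma^2/h_j$ and

$$a_+-a=-\frac{\gamma}{b_+h_j}\Big((1-\phi\mu_j)p_{j-1}-\frac{\phi\mu_j}{\nu(1+\omega_j)}\,y\Big)\in W_{j-1}.$$

So $\vartheta$ is unchanged.

Next take $u=e'-\vartheta e$, for which $u^Ta=0$. We find that $b'_+a'_+=b'a'$ and $u^Tp_j^+=0$. The vector $p_j^+-p_{j-1}^+$ lies in the span of $a_+$ and $a'$, and therefore equals $\mu_j\gamma a_+$.

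The estimates follow because $\omega_j\le\omega$ and, by (4.5), $\gamma^2/b\le\omega h_j$. □

## 5. Runs of exponential length

We now arrange that a visit to level $j$ contains two visits to level $j-1$. The lower levels are used exponentially often, so perturbations must not accumulate. The closing move prevents this by restoring the following form of the matrix.

Given numbers $\zeta_i\ge\tau^{-2}$, a matrix on $W_j$ is *at rest* if it is presented as $\sum_{i\le j}(P_i+Q_i)$, where $Q_i\succeq0$ acts on $W_i$, $|Q_i|_i\le\tau$, and $P_i$ is a block of level $i$ with

$$\tfrac13\zeta_i\le b\le2\zeta_i,\quad\tfrac12(1-\beta)\le b'\le\zeta_i,\quad|\vartheta|\le\tfrac12\tau,\quad|Le|_i\le\tau,\quad|Le'|_i\le\tau^{2/3}. \tag{5.1}$$

Its axis is that of $P_j$. It is *renewed* if moreover $b\ge\frac23\zeta_i$ in every block. A renewed matrix remains at rest when all the $\zeta_i$ are doubled.

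**LEMMA 5.1.** *Let $S_j=S+Q_0$, where $S$ is at rest with axis $e$, $Q_0\succeq0$ and $|Q_0|_j\le\tau$. Then $S_j\succeq\frac14(1-\beta)I$ on $W_j$, and*

$$S_{j-1}=\sum_{i<j}(P_i+Q_i)+Q',\qquad Q'\succeq0,\qquad|Q'|_{j-1}\le\tfrac23\tau .$$

*The block $S_j-S_{j-1}$, with axis $e$, is regular for $\zeta_j$ and has $|Le|_j=O(\tau)$ and $|Le'|_j\le2\tau^{2/3}$.*

*Proof.* Let $A$ have as columns the vectors $a,a'$ of all the $P_i$, ordered like the coordinates. Then $S\succeq\frac12(1-\beta)AA^T$. The part of $A-I$ that maps $E_i$ to $E_l$ vanishes for $l>i$, and has norm $O(2^{l-i}\tau^{2/3})$ for $l\le i$. Thus $\|A-I\|=O(\tau^{2/3})$, which gives the lower bound.

Put $Q=Q_j+Q_0=\sum[v]$, so that $|Q|_j\le2\tau$, and let $L_0$ be the map of $P_j$. The matrix $Q'$ is the Schur complement of $P_j+Q$ on $W_{j-1}$. For $x\in W_{j-1}$,

$$x^TQ'x=\min_{u\in E_j}(x+u)^T(P_j+Q)(x+u).$$

The choice $u=-L_0^Tx$ annihilates $P_j$ and shows that $Q'\preceq\sum[v-(I+L_0)v^{(j)}]$. Hence

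$$|Q'|_{j-1}=\tfrac14|Q'|_j\le\tfrac14(1+|L_0|_j)^2\,2\tau\le\tfrac23\tau .$$

Write subscripts $E$ and $W$ for the parts of a matrix belonging to $E_j$ and $W_{j-1}$. The matrix $Q_{EE}$ is semidefinite with trace at most $2\tau$. Adding it increases $b$ and $b'$ by at most $3\tau$ and changes $\vartheta$ by $O(\tau/\zeta_j)$. Finally,

$$L-L_0=(Q_{WE}-L_0Q_{EE})(P_j+Q)_{EE}^{-1}$$

has norm $O(\tau)$. □

**LEMMA 5.2.** *Let $\zeta_1\ge\tau^{-2}$ and $\zeta_{i+1}=\tau^{-10}\zeta_i$ for $i<j$. Let $S_j$ be as in Lemma 5.1, let $p_j$ be a multiple of $S_je$ with $e^Tp_j\in[r/2,2r]$, and suppose that*

$$h-h_j\le\tau^7r^2/\zeta_j. \tag{5.2}$$

*Then there is a sequence of $6(2^j-1)$ admissible steps with $y\in W_j$, after which $p_j=0$ and $S_j$ is renewed. Along this sequence,*

$$|p_j|_j+|y|_j\le r/\tau,\qquad\sum1/h_j\le\tau^{-5}\zeta_j/r^2,\qquad\sum\omega_j\le2\tau^2. \tag{5.3}$$

We call this sequence a *sweep* of level $j$ and size $r$.

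*Proof.* We use induction on $j$. We first describe a *stage* of size $\hat r$, which is an exchange followed by a sweep of level $j-1$. Assume the following:

- Level $j$ is ready and regular for $\zeta_j$, with amplitude in $[\hat r/2,2\hat r]$.
- $h-h_j\le\tau^4\hat r^2/\zeta_j$.
- $S_{j-1}$ is a matrix at rest, with axis $\hat e$, plus a matrix $Q'\succeq0$ with $|Q'|_{j-1}\le\frac23\tau$.

Let $r'>0$ satisfy

$$r'\le\tau^2\hat r,\qquad r'^2/\zeta_{j-1}=\tau^{-6}\hat r^2/\zeta_j. \tag{5.4}$$

In the present lemma, $r'=\tau^2\hat r$. Put $F=r'S_{j-1}\hat e/(\hat e^TS_{j-1}\hat e)$. By Lemma 5.1 at level $j-1$, we have $|F|_j\le4r'$, and the hypotheses of Lemma 4.2 hold. Make the exchange of size $\hat r$ with this $F$. (If there is no lower level, take $F=0$ and omit the sweep.)

The exchange adds to $Q'$ a multiple of $[F]$ of weighted trace $O(\tau^4)$. The vectors $S_{j-1}\hat e$ and $p_{j-1}$ are then both multiples of $F$. By (4.2), (4.5) and (5.4),

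$$h-h_{j-1}=O(\tau^2\hat r^2/\zeta_j)\le\tau^7r'^2/\zeta_{j-1}.$$

The induction hypothesis therefore supplies a sweep of level $j-1$ and size $r'$.

During that sweep level $j$ waits. By Lemma 4.3 and (5.3), its $\gamma$ and $b$ change by factors $1+O(\tau^2)$, and its $L$ changes by $O(\tau^2)(r'/\tau)/(\tau\hat r)=O(r'/\hat r)$.

At the end of the stage, $S_{j-1}$ is renewed and level $j$ is ready on the other axis, with amplitude $(1+O(\tau))\tau\hat r$. Its block satisfies (4.6), apart from the factor $1+O(\tau^2)$ in $b$. Using $h_j\ge h_{j-1}$, (4.8) and (5.3), we find that throughout the stage

$$|L-L_{\rm initial}|_j=O(r'/\hat r),\qquad|p_j|_j+|y|_j=O(\hat r),\qquad\sum1/h_j=O(\zeta_j/\hat r^2). \tag{5.5}$$

The sweep of level $j$ consists of a stage of size $r$, a stage of size $\tau r$, and a closing move of size $\tau^2r$. By Lemma 5.1, level $j$ is ready and regular at the start. By (4.6) and (5.5), it is regular after each stage. The construction can thus be continued as long as $h-h_j\le2\tau^7r^2/\zeta_j$.

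While that inequality holds, (5.5) and (4.8) give $\sum1/h_j=O(\tau^{-4}\zeta_j/r^2)$, and all of (5.3) follows for the steps taken so far. By (4.2), $h-h_j$ has then changed by a factor $\prod\mu_j=1+O(\tau^2)$. In view of (5.2), the inequality never fails.

After the two stages the axis is $e$ again, and $b'\le3$, $|Le|_j=O(\tau)$ and $|Le'|_j\le3\tau^{2/3}$. The closing move produces a block with axis $e'$ for which

$$|L^{\rm new}e'|_j\le\tau,\qquad|L^{\rm new}e|_j=O(\tau)\le\tau^{2/3},\qquad|Q|_j=O(\tau^{4/3})\le\tau .$$

Together with (4.6), this shows that $S_j$ is renewed. The number of steps is $6+2\cdot6(2^{j-1}-1)=6(2^j-1)$. □

A sweep needs eigenvalues of many different sizes. The method will create them itself, starting from a multiple of the identity.

**LEMMA 5.3.** *Let $J\ge2$, and let $R$ be the least positive integer with $2^R\ge R^2\tau^{-10J}$. Let $e$ be a coordinate vector of $E_J$ and let $\eta>0$. Suppose that*

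$$S_J=\tau^{-2}I+c[e],\quad0\le c\le1,\qquad p_J=\gamma e,\quad\tfrac12\eta\le\gamma\le2\eta,\qquad h-h_J\le\tau^{8R}\eta^2 .$$

*Then there is a sequence of moves, containing at least $2^J$ steps, all admissible and with $y\in W_J$, that has the following properties.*

(i) *$\sum\omega_J\le\tau^2$, and $\|p_J\|+\|y\|=O(\eta)$ at every step.*

(ii) *In a move of size $r$ we have $\lambda h=O(r^2)$, and (4.7) describes the whole $W_J$-component of $s$, with error $O(\tau^{1/2}r)$.*

(iii) *All sizes are at most $\eta$. Any set of consecutive moves contains one, of size $r$ say, such that the sizes of the others sum to $O(\tau r)$.*

*Proof.* We perform $R$ stages at level $J$. In stage $i$ we use

$$\hat r=\tau^{i-1}\eta,\qquad r'=\tau^2\hat r/R,\qquad\zeta_J=2^i\tau^{-2},\qquad\zeta_j=\tau^{10(J-j)}\zeta_J/R^2\quad(j<J).$$

These values satisfy (5.4). Only the levels with $\zeta_j\ge\tau^{-2}$ take part in the stage. On the other levels the gradient has always been zero, and $B$ is an uncoupled copy of $\tau^{-2}I$, so those coordinates can be ignored.

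When a lower level first takes part we have $\zeta_j<2\tau^{-2}$, and the block $\tau^{-2}I$ satisfies (5.1). The lower levels already in use were renewed by the preceding stage. So the matrix on the participating lower levels is at rest at the start of each stage.

By (4.6), the values $b,b',\vartheta$ at level $J$ satisfy (4.4) for the next value of $\zeta_J$. The map $L$ starts at zero and changes by $O(\tau^2/R)$ per stage, so level $J$ is regular at the start of every stage.

We have $\hat r^2/\zeta_J\ge\tau^{3R}\eta^2$ in every stage, and summing (5.5) gives $\sum1/h_J=O(\tau^{-3R}\eta^{-2})$. As in the preceding proof, $h-h_J$ therefore stays below $2\tau^{8R}\eta^2\le\tau^4\hat r^2/\zeta_J$, and (i) holds. In the last stage all levels take part, so there are at least $6(2^{J-1}-1)\ge2^J$ steps.

To prove (ii), consider a move of size $r$ at level $j$. The bound on $\lambda h$ follows from (4.8). Every level $l>j$ is waiting, with $\gamma_l\ge r$, $|\vartheta_l|\le\tau$ and $|L_l|_l\le\tau^{1/2}$. By (4.1), $a_l^Ts=-\lambda\gamma_l/b_l$ and $a_l'^Ts=0$. Hence

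$$\|s^{(l)}\|\le2\lambda\gamma_l/b_l+\tau^{1/2}\sum_{i<l}2^{i-l}\|s^{(i)}\|. \tag{5.6}$$

By (4.5) and (4.8),

$$\lambda\sum_{l>j}\gamma_l/b_l\le\lambda(h-h_j)/r=O(\tau r).$$

Summing (5.6) over $l>j$ now gives $\sum_{l>j}\|s^{(l)}\|=O(\tau^{1/2}r)$.

For (iii), induction shows that the sizes in a sweep of size $r$ sum to at most $2r$. Given a set of consecutive moves, consider the highest level that occurs in it. Two sweeps of one level are separated by a move of a higher level. So the moves of the highest level in the set have sizes $r,\tau r,\tau^2r,\dots$ for some $r$.

The moves that precede the first of them lie in a single sweep of size at most $\tau^2(r/\tau)$. The remaining moves lie in sweeps of sizes at most $\tau^2r,\tau^3r,\dots$. All sizes other than the first $r$ thus sum to $O(\tau r)$. □

## 6. The lower bound

Lemma 5.3 gives a long run, but the reduced gradient becomes exponentially small during it. To keep the error in $f$ large, we precede it by a first phase. That phase hides most of the gradient behind a very large eigenvalue while making little progress. It is modelled on the tridiagonal quadratic used in lower bounds for gradient methods (Nesterov (2018)); the BFGS matrices for such a quadratic are computed by Ding et al. (2026, Proposition 4.1).

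In this section $\lesssim$ and $\asymp$ denote inequalities whose constants depend only on $\beta$, once $\tau$ is small. Fix $q\in[0.9,1)$; no constant will depend on $q$. Let $J$ and $R$ be as in Lemma 5.3, and let $K$ be the least positive integer with $2^K\ge K^2\tau^{-8R}$.

We work in $W_J\oplus X$, where $X$ is spanned by further coordinate vectors $e_0,\dots,e_K$. We start from

$$x_1=0,\qquad f_1=0,\qquad g_1=u_0=e_0,\qquad B_1=\tau^{-2}I,$$

and we put $u_i'=q^{i+1}e_{i+1}$ and $t_0=\max\{1,2/\sqrt\phi\}$.

The first phase consists of cycles $i=0,\dots,K-1$, of three steps each. We show by induction that at the start of cycle $i$ we have $g=u_i$ and

$$B=\frac{b}{q^{2i}}[u_i]+\sum_{l<i}d_l[u_l'-u_l]+\tau^{-2}\Big(\sum_{l>i}[e_l]+I_{W_J}\Big),\qquad b\ge2^i\tau^{-2}, \tag{6.1}$$

where $d_l>0$ and $u_{l+1}=\vartheta_lu_l+(1-\vartheta_l)u_l'$ with $|\vartheta_l|\le\tau$. In particular, $\|u_i\|\le2q^i$. Define

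$$w_i=\sum_{l\le i}q^{-l}e_l,\qquad w_i'=q^{-i-1}e_{i+1}.$$

Then $w_i^Tu_l=1$ for $l\le i$, and $w_i^Tu_l'=1$ for $l<i$. So the pair $w_i,w_i'$ is dual to $u_i,u_i'$ and is orthogonal to the other terms of (6.1).

During the cycle we write

$$g=\hat g_1u_i+\hat g_2u_i',\qquad s=q^{2i}(\hat s_1w_i+\hat s_2w_i').$$

The coefficients follow the same method in two variables, with the same $\lambda$ and $\nu$. They start from $\hat g=(1,0)$ and $\hat B=\operatorname{diag}(b,\tau^{-2}q^{-2})$. We prescribe the successive gradients

$$(\beta,(1-\beta)t_0),\qquad(\tfrac12\beta^2,1-\tfrac12\beta^2),\qquad(\vartheta_i,1-\vartheta_i). \tag{6.2}$$

The first step is long, with $\lambda$ the power of two in $(b/2,b]$. By (2.1) it produces

$$\hat B=\begin{pmatrix}\sigma&O(1)\\O(1)&Z+O(1)\end{pmatrix},\qquad\sigma\asymp1,\qquad Z=\tau^{-2}q^{-2}+\phi t_0^2b\ge4b. \tag{6.3}$$

The other two steps have $\lambda=1$. With a matrix of the form (6.3), such a step is $\hat s=(-\hat g_1/\sigma,0)+O(1/Z)$, and $\nu=-\hat y_1/\hat g_1+O(1/Z)$. The update changes the entries of $\hat B$ by $O(1)$. By the secant equation, the new first entry is $\hat y_1/\hat s_1+O(1/Z)\asymp1$. So (6.3) persists.

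The second step thus has $\nu=1-\beta/2+O(1/Z)$. In the third step we choose $\vartheta_i=\hat s_2/(\hat s_2-\hat s_1)=O(1/Z)$, which gives $\nu=1$. Both steps are admissible.

In the third step $\hat z=\hat g_+$, and $\hat y$ is a multiple of $(-1,1)$. The matrix $\hat B-[\hat g]/\hat h$ has rank one and annihilates $\hat s$, so it is a multiple of $[\hat g_+]$. The new matrix is therefore $(Z+O(1))[\hat g_+]+[\hat y]/\hat\rho$. This proves (6.1) for $i+1$, with $b$ replaced by $q^2(Z+O(1))\ge2b$. For all three steps of cycle $i$,

$$-\hat s_1\asymp1,\qquad\hat s_2=O(\tau^2),\qquad\rho\asymp\lambda h\asymp q^{2i}. \tag{6.4}$$

Let $\bar x$ and $\bar f$ be the point and value reached after the last cycle. We introduce one more triple, which is not an iterate and will be the minimizer:

$$x_*=\bar x-\delta_*w_K,\qquad g_*=0,\qquad f_*=\bar f-\tfrac12\delta_*,\qquad\delta_*=q^{2K}/(1-q). \tag{6.5}$$

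The *skeleton* consists of the triples of the first phase, followed by this triple. The passage from $(\bar x,u_K,\bar f)$ to (6.5) obeys (2.4), with $\rho=\delta_*$.

To start the second phase, let $\eta=\tau q^K/K$ and let $e$ be a coordinate vector of $E_J$. Replace the gradient $u_K$ at $\bar x$ by $u_K+\eta e$. Since $e$ is orthogonal to the last step, the values of $\nu$ and $\bar f$ do not change. In that step $z$ becomes $u_K+\eta e$, and $h\asymp q^{2K}$. By (2.3) and (6.1), the state at $\bar x$ has

$$S_J=\tau^{-2}I+c[e],\quad 0\le c=O(\tau^2),\qquad p_J=(1-\pi)\eta e,\qquad U=u_K+\pi\eta e,$$

with $\pi=O(\tau^2)$, and

$$h-h_J\le2^{-K}\tau^2q^{2K}\le\tau^{8R}\eta^2 .$$

The second phase is the run of Lemma 5.3 from this state.

**LEMMA 6.1.** *There is a constant $c_0\in(0,1]$, depending only on $\beta$, such that the triples of the two phases, together with (6.5), satisfy the hypotheses of Lemma 2.1 with*

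$$m=c_0(1-q)^2,\qquad\Lambda=(1+1/\phi)/c_0 .$$

*Proof.* We treat three kinds of pairs, and write $\Delta x$ and $\Delta g$ for the differences within a pair.

*Pairs in the skeleton.* Consider a step of cycle $i$. By (6.2), the value of $w_i^Tg$ is at least $1$ for the gradients before cycle $i$. It is $1,\beta,\beta^2/2$ at the starts of the three steps of the cycle, and it is at most $\tau$ in modulus afterwards. The values of $w_i'^Tg$ are $O(1)$. By (6.4), the contribution of the step to either sum in (2.5) is at least $(\frac12-O(\tau))\rho$.

The last step (6.5) contributes at least $\rho/2$, because $w_K^Tg\ge1=w_K^Tu_K$ for all earlier gradients. So both numbers $D$ of a pair are at least $\Sigma/4$, where $\Sigma$ is the sum of $\rho$ over the steps between the two points.

If the first of these steps is in cycle $i$, with $i=K$ for (6.5), then $\|\Delta g\|\lesssim t_0q^i$ and $q^{2i}\lesssim\Sigma$. A step of cycle $i$ has length $\lesssim q^i(1-q)^{-1/2}$, and the last step has squared length at most $\delta_*(1-q)^{-2}$. Also $(\sum q^i)^2\le6(1-q)^{-1}\sum q^{2i}$ when each exponent occurs at most three times. Hence

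$$\|\Delta x\|^2\lesssim(1-q)^{-2}\Sigma,\qquad\|\Delta g\|^2\lesssim(1+1/\phi)\Sigma. \tag{6.6}$$

*Pairs in the second phase.* We first bound the $X$-component of a step in a move of size $r$. By Lemma 4.1 with $W=W_J$, the matrix $T'$ stays fixed. By Lemma 5.3(i), $U-u_K$ remains a vector of $W_J$ of norm $O(\eta)$.

The equation $T's=0$ makes $s$ orthogonal to $u_l'-u_l$ for $l<K-1$, and to the last vector $y$ of the first phase. So the $X$-component of $s$ is $\sigma_1w_{K-1}+\sigma_2w_{K-1}'$, with $\sigma_2-\sigma_1=O(\eta r)$. The last equation in (4.1) gives

$$\vartheta_{K-1}\sigma_1+(1-\vartheta_{K-1})\sigma_2=O(\eta r)+O(r^2)=O(\eta r).$$

This component therefore has norm $O(\eta rq^{-K}\sqrt K)=O(\tau r)$. It follows that (4.7) describes the whole step.

Now take two points of the second phase, and apply Lemma 5.3(iii) to the moves that have a step between them. One move has size $r$, and the vectors $s$ and $y$ of the others have total length $O(\tau r)$. We may omit the others from (2.5), and replace the remaining one or two steps by (4.7), with error $O(\tau^{1/2}r^2)$.

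Both steps in (4.7) are along $-e$, and both have $e^Ty=\frac{1-\beta}{\ell}e^Ts$. So both numbers $D$ equal

$$\frac{1-\beta}{2\ell}\|\Delta x\|^2+O(\tau^{1/2}r^2).$$

Since $\|\Delta x\|\asymp r$ and $\|\Delta g\|^2\lesssim(1+1/\phi)r^2$, the required inequalities follow.

*Mixed pairs.* Every triple of the second phase satisfies

$$x=\bar x+O(\eta),\qquad g-u_K\in W_J,\qquad\|g-u_K\|=O(\eta),\qquad f=\bar f+u_K^T(x-\bar x)+O(\eta^2).$$

Let $(x_k,g_k,f_k)$ be a triple of the skeleton other than $(\bar x,u_K,\bar f)$. Let $\Sigma$ belong to the pair that these two form, so that $\eta=O(\tau\Sigma^{1/2})$.

Replace $(\bar x,u_K,\bar f)$ by $(x,g,f)$. One number $D$ changes by $(u_K-g_k)^T(x-\bar x)+O(\eta^2)$. The other changes by $O(\eta^2)$, because $x_k-\bar x\in X$. By (6.6), both changes are $O(\tau\Sigma)$. The vectors $\Delta x$ and $\Delta g$ change by $O(\tau\Sigma^{1/2})$. So both numbers $D$ are at least $\Sigma/5$, and (6.6) still holds. □

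We can now prove the main result.

**THEOREM 6.1.** *Let $\phi>0$, $0<\alpha<\frac12$ and $\alpha<\beta<1$. There are a constant $c_1$ depending only on $\beta$, and positive constants $c_2$ and $M\le1$ depending only on $\alpha,\beta,\phi$, with the following property. Let*

$$\kappa\ge c_1(1+1/\phi),\qquad J\ge2,\qquad n\ge c_2J,$$

*where $J$ and $n$ are integers. Then there is an $f\in C^\infty(\mathbf R^n)$ satisfying (1.5), with $m=M/\kappa$, for which the method (1.1)–(1.2) with $x_1=0$, $B_1=I$ and the doubling search gives*

$$f_k-f_*\ \ge\ e^{-c_2J/\sqrt\kappa}\,(f_1-f_*)\qquad\text{for all }k\le2^J. \tag{6.7}$$

*All these steps satisfy (1.3) and $|g_{k+1}^Ts_k|\le\beta|g_k^Ts_k|$.*

*Proof.* Take $c_1=200/c_0^2$, and define $q$ by

$$(1-q)^2=\frac{2(1+1/\phi)}{c_0^2\,\kappa}.$$

Then $q\in[0.9,1)$. By Lemmas 6.1 and 2.1, the data are interpolated by a $C^\infty$ function whose Hessian lies between $(2\Lambda/\kappa)I$ and $2\Lambda I$. Its minimizer is $x_*$. All steps are admissible, so the doubling search reproduces the formal run, which has at least $2^J$ steps.

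By Lemma 5.3, the second phase reduces $f$ by $O(\eta^2)\le\frac12q^{2K}=\frac12(1-q)\delta_*$. Thus every iterate of the run has

$$f_k-f_*\ge\tfrac12q\,\delta_* .$$

By (6.4), $f_1-\bar f\lesssim\sum_{i<K}q^{2i}\le(q^{-2K}-1)\delta_*$. Bernoulli's inequality then gives, for some $C\ge1$ depending only on $\beta$,

$$f_1-f_*\le\tfrac12\delta_*\big(1+C(q^{-2K}-1)\big)\le\tfrac12\delta_*\,q^{-2CK}.$$

The ratio of the two errors is therefore at least

$$q^{2CK+1}\ge\exp\big(-2(1-q)(2CK+1)\big).$$

Since $\tau$ depends only on $\alpha,\beta,\phi$, the integers $R$ and $K$ are at most constant multiples of $J$. This proves (6.7) in dimension $2J+K+1\le c_2J$, for a suitable $c_2$.

Multiplying $f$ and $B_1$ by $\tau^2$ changes neither the iterates nor the steplengths. It gives $B_1=I$ and $M=2\Lambda\tau^2\le1$. For each remaining variable $x'$ we add the term $\frac12Mx'^2$; those variables stay at zero. □

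**COROLLARY 6.1.** *Fix $\phi>0$, $\alpha$ and $\beta$ as in Theorem 6.1, and use $x_1=0$, $B_1=I$ and the doubling search.*

(a) *Let $\kappa\ge c_1(1+1/\phi)$, and suppose that $n_*=\min\{n,\sqrt\kappa\log(1/\epsilon)\}\ge4c_2$. Then some $f\in C^\infty(\mathbf R^n)$ satisfying (1.5) has $N(\epsilon)\ge2^{n_*/(4c_2)}$. On the same function and from the same start, BFGS has $N(\epsilon)=O(n+\kappa\log(1/\epsilon))$ with any steplengths satisfying (1.3)–(1.4).*

(b) *For every sufficiently large $n$ there is such a function with $\kappa=n^2$ on which $N(\frac12)\ge2^{n/(6c_2)}$, while BFGS has $N(\frac12)=O(n^2)$.*

*Proof.* For (a), take $J=\lfloor n_*/(2c_2)\rfloor$ in Theorem 6.1. The factor in (6.7) is then at least $\sqrt\epsilon>\epsilon$. The bound for BFGS is Theorem 3.1(a), because $\psi_1\le n/M$. Part (b) is the case $\kappa=n^2$, $\epsilon=\frac12$. □

## 7. Final remarks

For $\phi\in(0,1]$, Theorems 3.1 and 6.1 locate the change of behavior up to a factor that depends only on $\beta$. If $\phi\kappa\le\frac12$, the method obeys the same bound as BFGS. If $\phi\kappa\ge2c_1$, it can need exponentially many iterations in $n$ to gain $O(n)$ digits.

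For fixed $\phi<1$ and fixed $\kappa$ in the second range, take $n$ proportional to $\log(1/\epsilon)$ and $\psi_1=O(n)$. The worst case then lies between two positive powers of $1/\epsilon$. We have not determined the exponent. Our bounds for it are of the orders $\sqrt\kappa$ and $\kappa\log\kappa$.

The result also limits what can be proved for convex functions without a lower bound on the Hessian. Let $\Delta$ be the largest distance from $x_*$ to a point of the initial level set. In Corollary 6.1(b) we have $f_1-f_*\ge M\Delta^2/(2n^2)$. So, for each large $k$, there is a problem on which the error after $k$ steps is at least a constant times $M\Delta^2/(\log k)^2$. For BFGS on the same problem, the bound of Ding et al. (2026) is $O(M\Delta^2/k)$.

Our examples are worst cases in exact arithmetic, and they depend on $\phi$ and on the line search constants. We give no uniform bound on their third derivatives. For $\phi<1$ the iterates still converge superlinearly in the end, by the theorem of Byrd, Nocedal and Yuan (1987). The long steps satisfy (1.4) with equality. Only finitely many trials occur, however, so the search produces the same run, with strict inequalities, for every slightly larger value of $\beta$.

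Finally, very long steps are essential when $\phi<1$, and this suggests a safeguard. Let the parameter vary, with $0\le\phi_k\le\bar\phi<1$ and $\phi_k\lambda_k\le C$. Then

$$\phi_k\frac{\|z\|^2}{h}\le\frac{1+\bar\phi}2\,\frac{\|g\|^2}h+\frac{2CM}{(1-\bar\phi)(1-\beta)}.$$

So (3.3) holds at every step with $\delta=(1-\bar\phi)/2$, up to an additive constant. The proof of Theorem 3.1(a) now gives $N(\epsilon)=O(\psi_1+\kappa\log(1/\epsilon))$, with a constant depending on $\alpha,\beta,\bar\phi$ and $C$. Polynomial complexity is thus restored by moving the update towards BFGS whenever the line search has had to extrapolate far.
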